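# Limits of Extremum Estimators for Unstable Forecasting Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency theorems for extremum estimators in time series generally require the forecasting recursion to be stable throughout the parameter space. We find the almost sure limit of the estimator in two settings without this requirement. In both, the limiting criterion is the risk of a stationary solution of the recursion that may depend on future observations.

For conditional least squares in ARMA(p,q) models, and data with convergent sample autocovariances and an atomless spectrum, the limit is determined by the spectrum and by the zeros of the power series whose coefficients are the data. For dissipative nonlinear recursions with an estimated starting value and stationary ergodic data, it is given, under two support conditions, by a variational formula. This formula also yields a necessary and sufficient condition for the martingale uniform law of large numbers.

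The formula extends to the EGARCH(1,1) model with a fixed starting value. For Gaussian EGARCH(1,1) data with \(0<\beta<1\) and \(\delta>|\gamma|\), the unmodified maximum likelihood estimator is strongly consistent on a neighbourhood of any true value with negative Lyapunov exponent. On all sufficiently large compact parameter sets it is almost surely inconsistent, whatever the true value.

**Keywords:** Extremum estimators; Misspecification; Invertibility; Martingale uniform law of large numbers; ARMA; EGARCH.

## 1 Introduction

Many time series models issue their forecasts through a recursion. A state \(x_t\) summarizes the past, incurs a loss \(l_t(\theta)=\ell(\theta,x_t,Y_t)\) when \(Y_t\) is observed, and is updated by
\[
x_{t+1}=f(\theta,x_t,Y_t). \tag{1}
\]
The extremum estimator \(\hat\theta_T\) minimizes \(L_T(\theta)=T^{-1}\sum_{t\le T}l_t(\theta)\) over a compact set \(\Theta\). Conditional least squares for ARMA models and quasi-maximum likelihood for volatility models have this form.

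What does \(\hat\theta_T\) estimate? Skouras and Dawid (2000) proposed the minimizer \(\theta_T^{**}\) of the conditional predictive risk
\[
L_T^{**}(\theta)=T^{-1}\sum_{t\le T}E_{t-1}\,l_t(\theta),
\]
where \(E_{t-1}\) is expectation given the information \(\mathcal F_{t-1}\). This target is defined whether or not (1) is stable. One might then expect stability assumptions to be dispensable, since a recursion that amplifies its errors should forecast badly and never be selected.

However, an unstable recursion reads further digits of \(\theta\) as time passes. The estimator is chosen after the data have been seen, so these digits can carry information about observations that the recursion has not yet reached. We show that the effect can be computed exactly. The estimator behaves as if the model could use a stationary solution of (1) that anticipates the data.

To state the results, say that \(L_T\) has *limiting criterion* \(R\) on \(\Theta\) if \(\min_\Theta L_T\to\min_\Theta R\) and every limit point of \(\hat\theta_T\) minimizes \(R\). All our results concern the global minimizer, and not the local minimum that a numerical routine happens to find.

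In §2 we review earlier work, and in §3 we give a counterexample to the uniform law of Skouras and Dawid. The limiting criterion is found for linear predictors in §4, where it is random, and for a class of nonlinear recursions in §5, where it is not. In §6 we treat the EGARCH(1,1) model of Nelson (1991), and §7 contains examples. Proofs are in the Appendix.

## 2 Conditional risk and stability

White (1994) compares \(L_T\) with its unconditional mean. Skouras and Dawid replace that mean by \(L_T^{**}\), and show that \(d(\hat\theta_T,\theta_T^{**})\to0\) under an identifiability condition together with the following.

**Assumption C2. [Martingale Uniform Law of Large Numbers]** Almost surely, \(\sup_\Theta|L_T-L_T^{**}|\to0\).

Rakhlin, Sridharan and Tewari (2015) characterize the function classes that obey such a law under all processes. Dawid and Tewari (2022) connect it with learnability. These results do not identify the limit of the estimator, for a given process, when the law fails.

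For recursive models, consistency is proved by making (1) forget its starting value on all of \(\Theta\). See Ljung (1978), Straumann and Mikosch (2006), Douc, Doukhan and Moulines (2013), Wintenberger (2013) and Blasques et al. (2018). Hannan (1973) and Macpherson and Fuller (1983) allow moving average zeros on the unit circle, but not inside it. For EGARCH(1,1), Sorokin (2011) showed that invertibility at the true parameter is governed by a Lyapunov exponent, and asked how the quasi-likelihood estimator behaves without invertibility.

The work closest to §5 is that of McGoff and Nobel (2016). They express the limiting risk of fitting an autonomous dynamical system as a minimum over joinings. Our Lemma 1 is the analogue for a system driven by the data, and uses standard tools from random dynamics (Arnold, 1998; Crauel, 2002). The additional point in Theorem 2 is that a small range of starting values already attains this minimum.

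Several other ideas are borrowed. The two-sided inverse of a non-invertible moving average is classical (Rosenblatt, 2000). The link between anticipation and instability goes back to Ledrappier (1986). The proof of Theorem 3(c) adapts the synchronization argument of Flandoli, Gess and Scheutzow (2017).

## 3 A counterexample

Theorem 3 of Skouras and Dawid asserts C2 for compact \(\Theta\) under two conditions. The first, U2, is a pointwise martingale law for local suprema and infima of the losses. The second, U3, says that for each \(\theta\), almost surely, the average conditional oscillation of the losses over a ball about \(\theta\) vanishes as the ball shrinks. Because the null set may depend on \(\theta\), these conditions do not suffice.

Throughout, let
\[
\Phi(z)=\sum_{t\ge1}Y_tz^{t-1}.
\]

**Example 1 (Moving average)** Let the \(Y_t\) be independent and uniform on \([-1,1]\). Put \(e_0=0\), \(e_t=Y_t+\theta e_{t-1}\) and \(l_t=\min(e_t^2,16)\), with \(\Theta=[2,3]\). U2 holds because the loss is bounded.

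For fixed \(\theta\) we have \(\theta^{1-t}e_t\to\Phi(1/\theta)\), which is almost surely non-zero. The convergence is uniform on \(\Theta\). So on a random ball about \(\theta\) we eventually have \(|e_{t-1}|>3\), and then \(l_t=16\) whatever the value of \(Y_t\). Thus U3 holds.

With positive probability \(\Phi(z)\) is close to \(0.4-z\) on \([1/3,1/2]\), and so has a zero \(\zeta\) there. At \(\theta=1/\zeta\),
\[
e_t=-\sum_{j\ge1}\theta^{-j}Y_{t+j},\qquad |e_t|\le1 .
\]
The truncation is inactive, and the conditional risk function takes the value \(1/3+\theta^2e_{t-1}^2\). Hence \(L_T^{**}(\theta)-L_T(\theta)\ge1/3-1/T\), and C2 fails. □

At the exceptional parameter the residual is a stationary function of the *future*. We now describe what such solutions do to the estimator.

## 4 Linear predictors

Let \(\theta=(\alpha,\chi)\) be a pair of real polynomials with constant term 1. The polynomial \(\alpha\) ranges over a compact set of polynomials of degree at most \(p\). The polynomial \(\chi\) ranges over all real products \(\prod_{j\le q}(1-c_jz)\) with \(|c_j|\le M\), where \(M\ge1\). Define residuals by
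\[
\chi(B)e_t=\alpha(B)Y_t\quad(t\ge1),
\]
where \(B\) is the backshift and all presample values are zero. Take \(l_t=e_t^2\).

**Assumption A. [Spectrum]** For each \(j\ge0\), \(T^{-1}\sum_{t\le T}Y_tY_{t+j}\to\int z^j\,dG\), where \(G\) is a finite, symmetric, atomless measure on the unit circle.

This is a condition on the observed sequence alone. It implies \(Y_t^2=o(t)\), so \(\Phi\) is analytic in the open unit disc. Put \(V(\theta)=\int|\alpha/\chi|^2dG\).

**Theorem 1** *For every sequence satisfying Assumption A, \(L_T\) has limiting criterion*
\[
R(\theta)=\begin{cases}V(\theta)&\text{if }\alpha\Phi/\chi\text{ has no pole in }|z|<1,\\ \infty&\text{otherwise.}\end{cases}
\]

Thus the fitted model may place moving average zeros at zeros \(\zeta\) of \(\Phi\). On the circle \(|1-z/\zeta|=|\zeta|^{-1}|1-\bar\zeta z|\). So each such zero multiplies by \(|\zeta|^2<1\) the risk of the model in which that zero is reflected out of the disc.

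**Corollary 1** *Let the data be a stationary Gaussian ARMA process with parameter \(\theta_0=(\alpha_0,\chi_0)\in\Theta\). Suppose that \(\alpha_0,\chi_0\) are coprime, have degrees \(p\) and \(q\ge1\), and have no zeros in the closed unit disc. Let \(\mathcal F_t=\sigma(Y_s:s\le t)\). Then \(\theta^{**}_T\to\theta_0\) almost surely, but for all sufficiently large \(M\),*
\[
0<P(\hat\theta_T\to\theta_0)<1 .
\]

## 5 A General Limit Theorem

Let \((Y_t)_{t\in\mathbb Z}\) be stationary and ergodic with values in a Polish space, and let \(\mathcal F_t=\sigma(Y_s:s\le t)\). The state lies in a closed set \(X\subset\mathbb R^k\) containing 0, and \(\Theta\) is a compact metric space. We allow the loss \(\ell_t(\theta,x)\) to be any stationary measurable function of the data sequence.

### 5.1 Existence

**Assumption S1. [Dissipativity]** The measurable functions \(f\) and \(\ell_t\) are continuous in \((\theta,x)\), and
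\[
\|f(\theta,x,Y_t)\|\le\kappa\|x\|+b(Y_t),\qquad|\ell_t(\theta,x)|\le C\|x\|+b_t .
\]
Here \(0\le\kappa<1\), \(Eb(Y_0)<\infty\), and \(b_t\) is a stationary integrable function of the data.

This keeps the state bounded in mean. It places no restriction on the Lipschitz constant of \(f\).

Put \(\bar x_t=1+\sum_{j\ge0}\kappa^jb(Y_{t-1-j})\) and \(D_t=\{x\in X:\|x\|\le\bar x_t\}\). Write \(f_t=f(\theta,\cdot,Y_t)\). The *attractor* is
\[
K_t(\theta)=\bigcap_{n\ge1}f_{t-1}\circ\dots\circ f_{t-n}(D_{t-n}).
\]
It is a non-empty, compact, \(\mathcal F_{t-1}\)-measurable set, and \(f_t(K_t)=K_{t+1}\).

A *stationary solution* at \(\theta\) is a stationary process \((x_t,Y_t)_{t\in\mathbb Z}\) that satisfies (1) and has the given law for \(Y\). It is *non-anticipating* if \(x_0\) and \(Y_0\) are conditionally independent given \(\mathcal F_{-1}\), and *anticipating* otherwise. Define
\[
R(\theta)=\inf\{E\,\ell_0(\theta,x_0):\ (x_t)\text{ is a stationary solution at }\theta\}. \tag{2}
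\]

**Lemma 1** *Assume S1.*

*(a) Stationary solutions exist and lie in \(K_t(\theta)\). Solutions at \(\theta_n\to\theta\) have a subsequence converging to a solution at \(\theta\), in the sense that the expectation of every loss satisfying S1 converges. The infimum in (2) is attained, and \(R\) is lower semicontinuous.*

*(b) Almost surely, \(\liminf L_T(\theta_T)\ge R(\theta)\) simultaneously for all sequences \(\theta_T\to\theta\) and all bounded sequences of starting values.*

### 5.2 The limit

Suppose that the starting value \(x_1\) is estimated along with \(\theta\), over a compact set \(X_0\subset X\). This set may be very small.

**Assumption S2. [Compatibility of Past and Future]** If \(E_1\in\sigma(Y_t:t\le0)\) and \(E_2\in\sigma(Y_t:t\ge1)\) have positive probabilities, then so does \(E_1\cap E_2\).

**Assumption S3. [Collapse]** For each \(\theta\in\Theta\), \(P\{K_1(\theta)\subset X_0\}>0\).

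S2 holds for independent observations, and for Markov and hidden Markov chains with everywhere positive transition densities. S3 asks only that some run of observations, however rare, should bring all states into \(X_0\).

**Theorem 2** *Assume S1–S3. Then, almost surely:*

*(a) \(\min_{x_1\in X_0}L_T\) has limiting criterion (2) on \(\Theta\).*

*(b) If \(\ell_t(\theta,x)=\ell(\theta,x,Y_t)\), and \(\bar\ell_t(\theta,x)=E_{t-1}\ell(\theta,x,Y_t)\), then*
\[
\sup_{\Theta\times X_0}|L_T-L_T^{**}|\to\Delta:=\max\big|E\{\ell_0(\theta,x_0)-\bar\ell_0(\theta,x_0)\}\big|,
\]
*where the maximum is over all \(\theta\in\Theta\) and all stationary solutions at \(\theta\). In particular, C2 holds if and only if \(\Delta=0\).*

Non-anticipating solutions contribute zero to \(\Delta\). In this setting, therefore, anticipation is the only obstacle to the martingale uniform law.

## 6 The EGARCH model

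The EGARCH(1,1) forecast \(h_t\) of the log variance, and its Gaussian loss, are given by
\[
h_{t+1}=\omega+\beta h_t+(\gamma Y_t+\delta|Y_t|)e^{-h_t/2},\qquad l_t=h_t+Y_t^2e^{-h_t}.
\]
We work in the region \(\Theta^\circ=\{0<\beta<1,\ \delta>|\gamma|\}\). Put \(\mu=\omega/(1-\beta)\) and \(x_t=(h_t-\mu)/2\). Then
\[
x_{t+1}=\beta x_t+a(Y_t)e^{-x_t},\qquad a(y)=\tfrac12(\gamma y+\delta|y|)e^{-\mu/2}. \tag{3}
\]
We use the coordinates \((\mu,\beta,a(1),a(-1))\), in which (3) does not involve \(\mu\).

The starting value is *not* estimated. We assume throughout that \(h_1\) is a non-random continuous function of \(\theta\), and that \(h_1-\mu\) is strictly monotone in \(\mu\) in these coordinates. This covers a constant \(h_1\), and also the unconditional mean \(\mu+\delta\sqrt{2/\pi}/(1-\beta)\). It does not cover \(h_1=\mu\).

**Theorem 3** *Let the data be stationary and ergodic and satisfy S2. Suppose that \(EY_0^2<\infty\), and that the law of \(Y_0\) has support \(\mathbb R\) and no atom at 0.*

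*(a) Let \(\Theta\subset\Theta^\circ\) be compact, and a union of non-degenerate segments along which only \(\mu\) varies. Then, almost surely, \(L_T\) has limiting criterion (2) on \(\Theta\).*

*(b) At each \(\theta\in\Theta^\circ\), either \(K_t(\theta)\) is a single point, so that the stationary solution is unique and non-anticipating, or there is an anticipating stationary solution.*

*(c) Let \(\mathcal I\) be the set of \(\theta\) at which some stationary solution has \(E\log|\beta-a(Y_0)e^{-x_0}|<0\). Then \(\mathcal I\) is open, and the first alternative in (b) holds on it.*

By *Gaussian EGARCH data* we mean the stationary process \(Y_t=e^{h_t^0/2}Z_t\), where the \(Z_t\) are independent standard Normal and \(h^0_t\) follows the recursion at some \(\theta_0\in\Theta^\circ\).

**Corollary 2** *Consider Gaussian EGARCH data with*
\[
\lambda_0=E\log\big|\beta_0-\tfrac12(\gamma_0Z_0+\delta_0|Z_0|)\big|<0 .
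\]
*The data satisfy the hypotheses of Theorem 3, and \(\theta_0\in\mathcal I\). For every compact \(\Theta\) with \(\theta_0\in\Theta\subset\mathcal I\), we have \(\hat\theta_T\to\theta_0\) almost surely.*

Away from \(\mathcal I\) the gain from anticipation can be as large as the loss function permits. A model with a free variance for every observation attains
\[
L_T^{\rm sat}=T^{-1}\sum_{t\le T}(1+\log Y_t^2).
\]
We show that EGARCH comes arbitrarily close to this value. The result needs neither stationarity nor S2, and \((\mathcal F_t)\) may be any filtration to which the data are adapted.

**Assumption B. [Regular Data]** For some constant \(C_0\), the conditional density \(g_t\) of \(|Y_t|\) given \(\mathcal F_{t-1}\) satisfies \((1+y)g_t(y)\le C_0\), and \(\limsup T^{-1}\sum_{t\le T}Y_t^4\le C_0\) almost surely.

All Gaussian EGARCH data satisfy this for the filtration of the \(Z_t\), because \(h_t^0\) is bounded below and \(Y_t\) has moments of all orders.

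Fix \(\beta\in(0,1)\). Let \(\theta_A\) be the point with this \(\beta\) and
\[
\gamma=0,\qquad\delta=2(1-\beta)A,\qquad\mu=-2A+2\log\{(1-\beta)A/\beta\}.
\]

**Theorem 4** *Assume B.*

*(a) There are \(C\) and \(A_0\), depending only on \(\beta\) and \(C_0\), such that for \(A\ge A_0\) and every neighbourhood \(U\) of \(\theta_A\),*
\[
\limsup_T\big(\inf_UL_T-L_T^{\rm sat}\big)\le C/A\quad\text{a.s.}
\]

*(b) For each compact \(\Theta_1\subset\Theta^\circ\) there is \(c>0\) with \(\liminf_T(\min_{\Theta_1}L_T-L_T^{\rm sat})\ge c\) almost surely.*

*Consequently, given \(\Theta_1\), if \(A\) is large enough and \(\Theta\) contains a neighbourhood of \(\theta_A\), then almost surely \(\hat\theta_T\notin\Theta_1\) for all large \(T\).*

Taking \(\Theta_1\) to be a neighbourhood of \(\theta_0\) shows that maximum likelihood over a sufficiently large compact set is almost surely inconsistent for all Gaussian EGARCH data.

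## 7 Examples

**Example 2 (MA(1) model)** Let \(Y_t=\epsilon_t-0.9\epsilon_{t-1}\), with independent standard Normal errors, and fit \(\chi(z)=1-\theta z\). At a real zero \(\zeta\) of \(\Phi\), Theorem 1 gives
\[
R(1/\zeta)=\zeta^2(1.81-1.8\zeta)/(1-\zeta^2).
\]
This is below \(R(0.9)=1\) for \(0<\zeta\le0.9\). So the estimator over \([-1.25,1.25]\) is inconsistent whenever \(\Phi\) vanishes in \([0.8,0.9]\), an event of positive probability. □

**Example 3 (Score-driven location)** Take \(x_{t+1}=\omega+\beta x_t+\alpha g(Y_t-x_t)\), with \(|\beta|<1\) and \(g(v)=v/(1+v^2)\), and use the loss \(\log\{1+(Y_t-x_t)^2\}\). Let the data be stationary, ergodic, integrable and unbounded above, and satisfy S2.

A long run of large observations brings every state close to \(\omega/(1-\beta)\). So S3 holds if these points are interior to \(X_0\). Theorem 2 then gives the limit for any compact range of the gain \(\alpha\). □

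**Example 4 (Persistent volatility)** The explicit condition under which Wintenberger (2013) proves consistency is \(E\log\max\{\beta,a(Y_0)-\beta\}<0\). Consider Gaussian EGARCH data with \((\beta_0,\gamma_0,\delta_0)=(0.98,0,0.2)\). At \(\theta_0\) the left side is at least
\[
E\log\{a(Y_0)/2\}=\log0.05+E\log|Z_0|+5E|Z_0|>0.3,
\]
so the condition fails. On the other hand \(E(0.98-0.1|Z_0|)^2<0.82\), so \(\lambda_0<0\) and Corollary 2 applies. □

The points \(\theta_A\) lie far from the values usually fitted to financial data. We have not determined the largest set on which the EGARCH estimator is consistent. Nor have we found the limit for general nonlinear recursions with a fixed starting value.

## A Proofs

By compactness, \(R\) is a limiting criterion once we have two bounds:

- *Lower bound:* \(\liminf L_T(\theta_T)\ge R(\theta)\) whenever \(\theta_T\to\theta\), along any subsequence.
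- *Upper bound:* \(\limsup\min L_T\le\inf R\).

**Proof of Theorem 1.** *Lower bound.* Let \(\theta_T=(\alpha_T,\chi_T)\to(\alpha,\chi)\) along a subsequence on which \(L_T(\theta_T)\) is bounded. The residuals \(e_t=e_t(\theta_T)\), \(t\le T\), are then uniformly \(O(\sqrt T)\).

Put \(\mathcal E_T(z)=\sum_{t\le T}e_tz^{t-1}\), and let \(\Phi_T\) be the corresponding partial sum of \(\Phi\). The recursion says that
\[
\chi_T\mathcal E_T-\alpha_T\Phi_T=z^T\Pi_T,
\]
where \(\Pi_T\) is a polynomial of bounded degree with coefficients \(O(\sqrt T)\). Choose \(r<1\) with \(\chi\ne0\) on \(|z|=r\). Multiply by \(z^j/\chi_T\), integrate over this circle and let \(T\to\infty\). We obtain \(\oint z^j\alpha\Phi/\chi\,dz=0\) for every \(j\ge0\). So \(\alpha\Phi/\chi\) has no pole in \(|z|<r\), and \(r\) can be taken arbitrarily close to 1.

Next let \(\varphi\) be a real Laurent polynomial, and put \(w_t=\varphi(B)Y_t\) and \(v_t=\chi_T(B^{-1})w_t\). Summation by parts gives
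\[
\sum_{t\le T}e_tv_t=\sum_{t\le T}w_t\,\alpha_T(B)Y_t+o(T),
\]
since each of the boundedly many end terms is \(O(\sqrt T)\,o(\sqrt T)\). From \(e_t^2\ge2e_tv_t-v_t^2\) we get
\[
\liminf L_T(\theta_T)\ge\int\{2\,\mathrm{Re}(\alpha\bar\varphi)-|\chi|^2|\varphi|^2\}\,dG .
\]
Let \(\varphi\) approximate \(\alpha/(|\chi|^2+\eta)\) uniformly on the circle. The bound becomes at least \(\int|\alpha|^2/(|\chi|^2+\eta)\,dG\), which increases to \(V(\theta)\) as \(\eta\downarrow0\).

*Upper bound.* Let \(R(\theta)<\infty\). Replace each \(c_j\) of modulus 1 by \(sc_j\), with \(s<1\). This leaves the zeros inside the disc unchanged. It multiplies \(V\) by at most \(s^{-q}\), because \(|1-sw|^2\ge s|1-w|^2\) for \(|w|=1\). So we may suppose that \(\chi\) has no zero on the circle.

Then \(\alpha/\chi=\sum_{j\in\mathbb Z}\psi_jz^j\) on an annulus containing the circle, with geometrically decaying coefficients. The series \(\sum e_tz^{t-1}\) is the Taylor series of \(\alpha\Phi/\chi\), and converges throughout the disc. Comparing coefficients gives \(e_t=\sum_j\psi_jY_{t-j}\).

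The terms with \(|j|>n\) have root mean square over \(t\le T\) at most \(C\sum_{|j|>n}|\psi_j|(1+|j|)^{1/2}\). Applying Assumption A to the other terms, and letting \(n\to\infty\), gives \(L_T(\theta)\to V(\theta)\). □

**Proof of Corollary 1.** Let the innovations \(\epsilon_t\) have variance \(\sigma^2\). Then \(L_T^{**}=\sigma^2+T^{-1}\sum(e_t-\epsilon_t)^2\). The average tends to zero at \(\theta_0\), and hence at \(\theta_T^{**}\). Applying \(\chi(B)\) to \(e_t-\epsilon_t\) shows that any limit point of \(\theta_T^{**}\) has \(\alpha\chi_0=\chi\alpha_0\), and so equals \(\theta_0\).

For \(0<\zeta<1\), the pair \((\alpha_0,1-z/\zeta)\) has \(V\le\zeta^2(1-\zeta)^{-2}\int|\alpha_0|^2dG\). This is below \(\sigma^2=R(\theta_0)\) for \(\zeta\le\zeta_0\), say. The vector \((\Phi(\zeta_0/2),\Phi(\zeta_0))\) is non-degenerate Gaussian, so with positive probability \(\Phi\) vanishes in \([\zeta_0/2,\zeta_0]\). If \(M\ge2/\zeta_0\), then \(\theta_0\) does not minimize \(R\) on that event.

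For the other inequality, note that \(V(\theta)/\sigma^2\) is the mean square on the circle of \(\alpha\chi_0/(\chi\alpha_0)\), which equals 1 at the origin. So if \(\alpha/\chi\) has no pole in the open disc, then \(V(\theta)\ge\sigma^2\), with equality only at \(\theta_0\).

We claim that, for some \(r<1\), every \(\theta\ne\theta_0\) with \(V(\theta)\le\sigma^2\) has a pole of \(\alpha/\chi\) in \(|z|\le r\). Otherwise take counterexamples \(\theta_n\to\theta\) with \(r_n\uparrow1\). The limit has no pole in the open disc, and \(V(\theta)\le\sigma^2\) by Fatou's lemma. So \(\theta=\theta_0\). But then \(\chi_n\) eventually has no zero in the closed disc, which forces \(V(\theta_n)>\sigma^2\).

Thus \(\theta_0\) is the unique minimizer of \(R\) whenever \(\Phi\) has no zero in \(|z|\le r\). Given \((Y_t)_{t\ge2}\), the variable \(Y_1\) is non-degenerate Gaussian. So it exceeds \(\sum_{t\ge2}|Y_t|r^{t-1}\) with positive probability, and then \(\Phi\) has no such zero. □

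**Proof of Lemma 1.** By S1,
\[
\|x_{t+1}\|-\bar x_{t+1}\le\kappa(\|x_t\|-\bar x_t)-(1-\kappa).
\]
So orbits never leave \((D_t)\), and bounded sets enter it in finite time, uniformly in \(\theta\). A stationary solution therefore lies in \(D_t\) for all \(t\), and hence in \(K_t\).

Consider the laws of triples \((\theta,x,Y)\) that have the given marginal for \(Y\) and satisfy \(x\in D_0\). They form a weakly compact set. Since the marginal is fixed, weak convergence implies convergence of the integral of any function that is continuous in \((\theta,x)\), measurable in \(Y\), and integrably dominated on \(D_0\) (Crauel, 2002).

In particular, invariance under the map that applies \(f_0\) to \(x\) and shifts \(Y\) is preserved in the limit. The invariant laws with \(\theta\) constant are the time-zero laws of stationary solutions. This proves (a), apart from existence.

For compact non-empty \(U\subset\Theta\), put
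\[
m_n=\min\Big\{\sum_{t=1}^n\ell_t(\theta,x_t):\ \theta\in U,\ x_1\in D_1\Big\}.
\]
This is superadditive, with \(E|m_n|=O(n)\). By Kingman's (1968) theorem, \(m_n/n\) converges almost surely and in mean to a constant \(c\).

Choose measurable minimizers, and average over \(t\le n\) the laws of \((\theta,x_t,(Y_{t+s})_s)\). Any limit point of these averages is invariant and has expected loss \(c\). Condition it on \(\theta\). The conditional laws of \(Y\) are stationary and average to an ergodic law, so they equal that law. Thus stationary solutions exist, and \(\min_UR\le c\).

Since bounded sets are absorbed in finite time, \(\liminf\inf_UL_T\ge\min_UR\) almost surely, for all bounded sets of starting values. Apply this to the closures of a countable base, and use lower semicontinuity, to obtain (b). □

**Proof of Theorem 2.** The lower bound is Lemma 1(b). For the upper bound, fix \(\theta\) minimizing \(R\) and take an optimal stationary solution. Its ergodic average loss is at least \(R(\theta)\) by Lemma 1(b), and has mean \(R(\theta)\). So it equals \(R(\theta)\) almost surely. Since \(x_1\in K_1\), the event
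\[
E_2=\Big\{\limsup_T\min_{x_1\in X_0}L_T(\theta)>R(\theta)\Big\}
\]
meets \(E_1=\{K_1(\theta)\subset X_0\}\) in a null set.

Suppose first that \(\ell_t\) depends only on \((Y_s)_{s\ge t-m}\). Finitely many terms do not affect \(E_2\), so it belongs to \(\sigma(Y_t:t\ge1)\). Also \(E_1\in\mathcal F_0\), and \(P(E_1)>0\) by S3. Hence S2 gives \(P(E_2)=0\).

In general, let \(\ell_t^m\) be the conditional expectation of \(\ell_t\) given \((Y_s)_{s\ge t-m}\). Martingale convergence in the space of continuous functions on a compact set, together with the envelope in S1, gives
\[
E\sup_{x\in D_0}|\ell_0^m(\theta,x)-\ell_0(\theta,x)|\to0 .
\]
This expectation bounds both the change in \(R(\theta)\) and the limiting change in \(L_T\). Letting \(m\to\infty\) proves (a).

For a fixed parameter and starting value, \(x_t\) is predictable, so \(E_{t-1}l_t=\bar\ell_t(\theta,x_t)\). Part (b) follows by applying (a) to \(\pm(\ell_t-\bar\ell_t)\). □

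**Proof of Theorem 3.** S1 holds on \(X=[-N,\infty)\), with \(N\ge0\) chosen so that \(X\) contains the starting values. Since \(f_t(x)>\beta x\), the attractor is an interval \(K_t=[m_t,M_t]\subset(0,\infty)\). By S2, the conditional law of \(Y_0\) given \(\mathcal F_{-1}\) almost surely has support \(\mathbb R\).

Let \(I\subset(0,\infty)\) be a non-degenerate compact interval. A long run of very small observations brings the attractor close to 0. One further observation \(y\), with \(a(y)\) near the centre of \(I\), then maps it into \(I\). Hence
\[
P(K_1\subset I)>0. \tag{4}
\]

(a) The lower bound is Lemma 1(b). Let \(\theta\) minimize \(R\), and let \(\mu'\) vary over a segment of length at most \(\varepsilon\) in \(\Theta\) that contains \(\theta\). The recursion (3) is unchanged, while \(x_1\) fills a non-degenerate interval \(J_1\).

The successive images \(J_t\) are non-degenerate intervals. They eventually lie in \((0,\infty)\), because \(f_t(x)\ge\beta x+a(Y_t)\) for \(x\le0\). So some \(J_n\) contains a non-degenerate rational interval \(I\subset(0,\infty)\).

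By (4), Theorem 2 applies to \(\{\theta\}\) with \(X_0=I\). Almost surely it does so for all rational \(I\) and all starting times \(n\) at once. Thus some orbit from \(J_1\) has average loss at most \(R(\theta)+o(1)\). Replacing \(\mu\) by \(\mu'\) in the loss costs \(O(\varepsilon)\), and \(\varepsilon\) is arbitrary.

(b) By ergodicity, \(K_t\) is almost surely a point or almost surely not. Suppose it is not. The convex function \(f_t\) has its minimum at \(c_t=\log\{a(Y_t)/\beta\}\). Consider the loss
\[
\varphi_t(x)=\min\{1,\ (x-c_t)^+\,(f_t(m_t)-f_t(x))^+\}.
\]
If \(x\in K_t\) and \(\varphi_t(x)>0\), then \(f_t(x)\) has a smaller preimage in \(K_t\). Starting from any point of \(K_{T+1}\) and repeatedly taking the smallest preimage therefore gives an orbit with zero loss. By Lemma 1, some stationary solution has \(\varphi_0(x_0)=0\) almost surely.

Suppose this solution is non-anticipating. If \(x_0>m_0\), then with positive conditional probability \(c_0\) falls just below \(x_0\), making \(\varphi_0(x_0)>0\). So \(x_t=m_t\) almost surely. But \(c_0>M_0\) with positive probability, and then \(x_1=f_0(m_0)=M_1>m_1\). This is a contradiction.

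(c) Let \(\Lambda_t\) be the supremum of \(|f_t'|\) within distance \(\varepsilon\) of \(x_t\). For small \(\varepsilon\), monotone convergence gives \(E\log\Lambda_0<0\). So with positive probability \(\prod_{t\le n}\Lambda_t\to0\) exponentially. The images of a small enough random neighbourhood of \(x_1\) then have diameters tending to zero.

Hence, for some rational interval \(I\subset(0,\infty)\), the images of \(I\) shrink to zero diameter with positive probability. This event belongs to \(\sigma(Y_t:t\ge1)\). By (4) and S2, \(\operatorname{diam}K_t\to0\) with positive probability. By ergodicity, \(K_t\) is a point.

If \(\theta_n\to\theta\in\mathcal I\), solutions at \(\theta_n\) converge to the unique solution at \(\theta\), by Lemma 1(a). For large \(j\), the loss \(\max(\log|f_0'|,-j)\) has negative expectation under that solution. So \(\theta_n\in\mathcal I\) eventually. □

**Proof of Corollary 2.** Only S2 needs proof among the hypotheses. Let \(x_t^0\) be the true state, and put \(w_t=(\gamma_0Z_t+\delta_0|Z_t|)/2\). Run (3) at \(\theta_0\) from any fixed \(x'\). The difference \(d_t=x_t-x_t^0\) is a Markov chain satisfying
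\[
d_{t+1}=\beta_0d_t+w_t(e^{-d_t}-1).
\]
Since \(\lambda_0<0\), the first argument in Theorem 3(c) gives \(\varepsilon>0\) such that, from any point of \([-\varepsilon,\varepsilon]\), the chain tends to zero exponentially with probability at least \(1/2\). A run of small \(w_t\) brings any bounded set into this interval. Also \(\liminf|d_t|<\infty\), because both states eventually lie in \(D_t\). By Lévy's zero–one law, \(d_t\to0\) exponentially almost surely.

Let \(Q_x\) be the law of \((Y_t)_{t\ge1}\) when the true state starts at \(x\). The log likelihood ratio of \(Q_{x'}\) to \(Q_{x_1^0}\) is
\[
-\sum_t\{d_t+Z_t^2(e^{-2d_t}-1)/2\},
\]
which converges almost surely. So \(Q_{x_1^0}\ll Q_{x'}\) almost surely. It follows that a future event \(E_2\) of positive probability has \(Q_{x'}(E_2)>0\) for every \(x'\). Then \(P(E_1\cap E_2)=E\{1_{E_1}Q_{x_1^0}(E_2)\}>0\), which is S2.

The true state is a stationary solution with exponent \(\lambda_0\), so \(\theta_0\in\mathcal I\). For \(\theta\in\mathcal I\) the unique solution \(h_t(\theta)\) is predictable. With \(v=h_0(\theta)-h_0^0\), this gives
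\[
R(\theta)-R(\theta_0)=E(v+e^{-v}-1)\ge0 .
\]
Equality implies
\[
\omega-\omega_0+(\beta-\beta_0)h_0^0+(\gamma-\gamma_0)Z_0+(\delta-\delta_0)|Z_0|=0\quad\text{a.s.}
\]
As \(h_0^0\) is non-degenerate and independent of \(Z_0\), this forces \(\theta=\theta_0\). Finally, Lemma 1(b) gives the lower bound on \(\Theta\). Applied to \(-\ell\) at \(\theta_0\), it gives the upper bound. □

**Proof of Theorem 4.** Put
\[
u_t=\log|Y_t|,\qquad z_t=|Y_t|e^{-h_t/2},\qquad\rho(z)=z^2-1-2\log z\ge0 .
\]
Then \(L_T-L_T^{\rm sat}=T^{-1}\sum\rho(z_t)\). By Assumption B, \(u_t\) has conditional density at most \(C_0\min(1,e^u)\).

Write \(\langle\xi\rangle=\limsup T^{-1}\sum_{t\le T}\xi_t\). The *density* of a set of times is \(\langle\cdot\rangle\) of its indicator. We repeatedly use the martingale strong law for variables with bounded conditional second moments.

(a) Constants \(C\) depend only on \(\beta\) and \(C_0\), and \(A\) is taken large. At \(\theta_A\),
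\[
f_t(x)=\beta(x+r),\qquad r=e^{c_t-x},\qquad c_t=A+u_t,
\]
and \(z_t=r_t/r^*\), where \(r_t=e^{c_t-x_t}\) and \(r^*=(1-\beta)A/\beta\).

Varying \(\mu\) within \(U\), by at most \(1/A\), makes \(x_1\) fill a non-degenerate compact interval \(J_1\). Such a change of \(\mu\) alters \(\rho(z_t)\) by at most \(C\{1+\rho(z_t)\}/A\). So it suffices to find, for each \(T\), an orbit from \(J_1\) along which \(\rho(z_t)\) averages at most \(C/A+o(1)\).

Let \(J_t=[m_t,M_t]\) now denote the images of \(J_1\). They are predictable and non-degenerate. As in Theorem 3(a), they lie in \((0,\infty)\) from some time \(t_0\) on, and we consider only such times. From \(M_{t+1}\le\beta M_t+e^A|Y_t|\) we get \(\langle M^2\rangle\le Ce^{2A}\).

Put \(b=\log(1/\beta)\), \(\eta=(1-\beta)/8\) and \(N=13A\). Choose an integer \(k\) with \(13\beta^k\le1/16\), and put \(n=k+24\) and \(W=\beta^{-n}N\). Thus \(W\le\beta e^{\eta A}\) for large \(A\). Call a time \(t\):

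- *bad* if \(c_t>N-A\), or \(M_t>e^N\), or \(u_s\le-A/2\) for all \(s\in[t-23,t]\);
- *open* if \(m_t\le c_t-\eta A\);
- *wide* if \(m_t\le N\) and \(M_t\ge W\).

Bad times have density at most \(Ce^{-12A}\). Always \(M_{t+1}\ge\beta M_t\), and at an open time \(M_{t+1}\ge f_t(m_t)\ge\beta e^{\eta A}\). If \(c_t\le M_t\), then
\[
m_{t+1}\le\beta\{\max(m_t,c_t)+1\}. \tag{5}
\]

*Step 1: Width persists.* Let \(t\) be wide, with no bad time in \([t,t+n]\). We claim that \(m_s\le N\le M_s\) on this range, and that some \(s\in[t,t+n-1]\) is open, with \(s+1\) wide.

The bounds follow from \(M_s\ge\beta^nW=N\) and (5). They show that an open time in the range is followed by a wide one. If there were no open time, (5) would give \(m_{s+1}\le\beta(m_s+\eta A+1)\), so that \(m_s\le A/4\) for \(s\ge t+k\). Then \(c_s<A/2\) for 24 consecutive times, and \(t+n-1\) would be bad.

*Step 2: Lost width is recovered.* Let \(\mathcal S\) be the predictable set of \(t\ge t_0+n\) with no wide time in \([t-n,t]\). We show that its density is at most \(CAe^{-6A}\).

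Let \(\nu\ge2\) be a constant, chosen below, and put \(x_*=\beta A/2\). Define a continuous weight \(\psi\) that equals 1 on \((0,x_*]\), is proportional to \(x^{-\nu}\) on \([x_*,W]\), and is proportional to \(x^{-1-1/A}\) on \([W,\infty)\). Put \(V_t=\log\int_{J_t}\psi\). Then \(V_t\le C\log A\) always, and \(V_t\ge-C\) at wide times.

Let \(\pi_t\) be the probability measure on \(J_t\) with density proportional to \(\psi\). The map \(f_t\) is at most two-to-one, and \(|f_t'|=\beta|1-r|\). A change of variables and Jensen's inequality give
\[
V_{t+1}-V_t\ge\int G_t\,d\pi_t-\mathcal D_t-1\{c_t>m_t\}\log2, \tag{6}
\]
where
\[
G_t(x)=\log\frac{\beta(1+r)\psi(f_t(x))}{\psi(x)},\qquad\mathcal D_t=\int\log\frac{1+r}{|1-r|}\,d\pi_t .
\]
The last integrand is \(\log\coth(|c_t-x|/2)\), all of whose positive powers are integrable in \(c_t\). So \(\mathcal D_t\) has bounded conditional moments of every order. Let \(C_1\) bound \(E_{t-1}\mathcal D_t\). This bound does not depend on \(\nu\), so we may choose \(\nu\) with \((\nu/2-1)b\ge C_1+2\).

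We have \(\psi(y)\ge C^{-1}(1+y/A)^{-1-1/A}\) for all \(y>0\). Also \(y^{1+1/A}\psi(y)\) is non-increasing on \([x_*,\infty)\) and constant on \([W,\infty)\). These facts give
\[
G_t(x)\ge\log\frac{1+r}{1+r/A}-\frac{\log(1+r)}A-C\quad(x\le W), \tag{7}
\]
and \(G_t(x)\ge-A^{-1}\log(1+r)\) for \(x>W\). Since \(r\le e^{A+u_t}\), at all times
\[
V_{t+1}-V_t\ge-H_t,\qquad H_t=C+u_t^++\mathcal D_t,\qquad\langle H^2\rangle\le C. \tag{8}
\]

Now suppose that \(t\) is neither wide nor bad. There are two cases.

If \(m_t>N\), then \(r\le e^{-A}\) and \(x_*\le f_t(x)\le x\) on \(J_t\). The monotonicity just noted gives
\[
G_t\ge b/A+\log(1+r)-(1+1/A)\log(1+r/x)\ge b/A .
\]
Also \(\mathcal D_t\le3e^{-A}\) and \(c_t<m_t\). So the increment (6) is at least \(\xi_t:=b/(2A)\).

Otherwise \(J_t\subset(0,W)\), and \(\log(1+r)\le13A\). For \(x\in J_t\) there are three possibilities.

- If \(r\ge\sqrt A\), then (7) gives \(G_t\ge\frac12\log A-C\ge C_1+2\).
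- If \(r<\sqrt A\) and \(x\ge A/2\), then \(x_*\le f_t(x)\le\sqrt\beta\,x\). So \(G_t\ge(\nu/2-1)b\ge C_1+2\).
- If \(r<\sqrt A\) and \(x<A/2\), then \(u_t\le-A/3\), and \(G_t\ge-C\) by (7).

In this case the increment is at least
\[
\xi_t:=C_1+2-\log2-\mathcal D_t-C\,1\{u_t\le-A/3\},
\]
and \(E_{t-1}\xi_t\ge1\).

Which case applies is predictable. Define \(\xi_t\) by the same formulas at bad times that are not wide. By (8), the increment at every non-wide time is at least \(\xi_t-CH_t1\{t\text{ bad}\}\). The strong law and the Cauchy–Schwarz inequality give
\[
\sum_{t\in\mathcal S,\,t\le T}(V_{t+1}-V_t)\ge\frac b{2A}\,|\mathcal S\cap[1,T]|-Ce^{-6A}T-o(T).
\]

For an upper bound, split \(\mathcal S\) into maximal runs. The first run contributes at most a finite random constant. Any later run, starting at \(t_1\), is preceded by the wide time \(\sigma=t_1-n-1\). By Step 1, \([\sigma,\sigma+n]\) contains a bad time. These ranges are disjoint for different runs, so their union has density at most \(Ce^{-12A}\).

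By (8) and the bounds on \(V_t\), the increments over the run, or over any initial part of it, sum to at most \(C\log A+\sum_{t=\sigma}^{\sigma+n}H_t\). By Cauchy–Schwarz, the total over all runs is at most \(Ce^{-6A}T+o(T)\). Comparing the two bounds proves the claim.

*Step 3: Choice of orbit.* Put \(x_{T+1}=m_{T+1}\). Working backwards, let \(x_t\) be the smallest preimage of \(x_{t+1}\) in \(J_t\). At an open time, \(f_t\) decreases from at least \(W\) to its minimum over \(J_t\) on the interval \([m_t,\min(c_t,M_t)]\). Hence
\[
t\text{ open and }x_{t+1}\le W\quad\Longrightarrow\quad x_t\le c_t. \tag{9}
\]

Put \(n'=\lceil2N/b\rceil+k+n+4\). Call \(t\) *clean* if \([t-n',t+n']\) lies in \([t_0+n,T]\) and contains neither a bad time nor a point of \(\mathcal S\). Iterating Step 1 shows that, on \([t-n'+n,t+n'-n]\), we have \(m_s\le N\le M_s\), and any \(n\) consecutive times include an open one.

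For clean \(t\) we claim that \(x_s\le W\) for \(s=t,t+1,t+2\). Suppose instead that \(W<x_s\le e^N\). While the orbit exceeds \(N\), each step multiplies it by a factor between \(\beta\) and \(\sqrt\beta\). So the first \(\tau>s\) with \(x_\tau\le N\) satisfies \(n<\tau-s\le2N/b+1\). For \(\tau-n\le j<\tau\) we have \(x_j>N\ge c_j\) and \(x_{j+1}\le W\). By (9), none of these \(n\) times is open, which is a contradiction.

*Step 4: The loss.* Suppose that \(t\) is clean and that \(|u_s|\le\sqrt A\) on \([t-k,t+1]\). By (5), for \(s=t,t+1\),
\[
m_s\le\max\{A/16+C,\ \beta(A+\sqrt A+1)\}\le c_s-\eta A .
\]
So both times are open. By (9) and Step 3, \(1\le r_s\le W/\beta\), and hence \(x_s=c_s-\log r_s=A+O(\sqrt A)\). Therefore
\[
r_t=x_{t+1}/\beta-x_t=r^*+O(\sqrt A),
\]
which gives \(\rho(z_t)\le C/A\).

The remaining clean times lie in a set of density at most \(Ce^{-\sqrt A}\). At these times \(r_t\le W/\beta\) and \(x_t\le W\), so \(\rho(z_t)\le CA+2u_t^-\). Since \(\langle(u^-)^2\rangle\le C\), they contribute at most \(C/A\).

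At all times from \(t_0\) on,
\[
\rho(z_t)\le e^{2A}Y_t^2+2M_t+2u_t^- .
\]
Apart from the last \(n'\), the times that are not clean lie in a set that does not depend on \(T\). By Step 2 its density is at most \(CA^2e^{-6A}\). By Cauchy–Schwarz, the times that are not clean contribute at most \(CAe^{-A}+o(1)\). The terms before \(t_0\) are bounded uniformly in \(T\). This proves (a).

(b) Here constants may depend on \(\Theta_1\). If \(\rho(z_t),\rho(z_{t+1})\le\varepsilon^2\le1\), then \(\log z_t\) and \(\log z_{t+1}\) are \(O(\varepsilon)\). Substituting \(h_t=2u_t-2\log z_t\) in the recursion gives
\[
\big|u_{t+1}-\beta u_t-\tfrac12(\omega+\delta+\gamma\operatorname{sgn}Y_t)\big|\le C\varepsilon. \tag{10}
\]
Choose \(u_*\ge1\) so that the times with \(|u_t|>u_*\) have density at most \(1/4\). Take a finite \(\varepsilon/u_*\)-net of \(\Theta_1\) in the coordinates \((\omega,\beta,\gamma,\delta)\). When \(|u_t|\le u_*\), inequality (10) at \(\theta\) implies the same inequality, with a larger \(C\), at the nearest point of the net.

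For each point of the net, the times satisfying that inequality have density at most \(2C_0C\varepsilon\). This is at most \(1/4\) for small \(\varepsilon\). So for large \(T\), simultaneously for all \(\theta\in\Theta_1\), at least \(T/3\) of the times \(t<T\) have \(\max\{\rho(z_t),\rho(z_{t+1})\}>\varepsilon^2\). Thus (b) holds with \(c=\varepsilon^2/6\).

The final assertion follows on taking \(A\) so large that the bound in (a) is below \(c\). □
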